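# AUC Optimization from Multiple Unlabeled Datasets: A Short Proof by Random Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking model can be trained from several unlabeled datasets when only the order of their class priors is known. Xie, Liu, and Li support this approach with a consistency theorem and an excess risk bound. In this paper, we give a short proof that treats all the datasets at once. One random matching makes the training pairs independent, and one elementary inequality replaces their losses by linear functions. The only theorem we import is McDiarmid's inequality. The excess risk bound is false as printed, as we show by small examples, so we prove it in corrected form. Our bound holds for arbitrary weights and sample sizes, and improves the printed dependence on the number of datasets.

## 1 Introduction

In weakly supervised learning, a model must be built without a reliable label for each instance. An extreme case is U$^m$ learning, where the data are $m$ unlabeled sets containing different proportions of positive instances. Scott and Zhang (2020) and Lu et al. (2021) studied classification with known proportions. Xie, Liu, and Li (2024) observed that their order is enough for optimizing AUC (area under the ROC curve): the model is trained to rank instances from sets with larger priors above those from sets with smaller priors.

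Their main guarantee, Theorem 4, concerns sets of sizes $n_i$ and priors $\pi_i$, whose pairs are weighted by $z_{ij}$. It asserts that, with probability at least $1-\delta$, the empirical minimizer over a kernel class has excess risk at most

$$
\frac{h\big(\frac{2\delta}{m(m-1)}\big)}{s}\sum_{i<j}z_{ij}\sqrt{\frac{n_i+n_j}{n_in_j}},
\qquad h(\delta)=8\sqrt2\,C_\ell C_wC_x+5\sqrt{2\ln(2/\delta)}. \tag{1}
$$

Here $s=\sum_{i<j}z_{ij}(\pi_i-\pi_j)$, and $C_\ell,C_w,C_x$ bound the loss, the model norm, and the feature norm.

This statement cannot be proved literally. It evaluates a surrogate minimizer by the zero-one loss, and that excess risk need not tend to zero. Its constant also omits the Lipschitz constant of the loss. We prove the two natural corrections. If one symmetric loss is used for training and evaluation, the bound holds with a corrected constant, and for the ramp and sigmoid losses it holds with exactly the constant in (1). If the printed hypotheses and the zero-one evaluation are kept, an approximation term must also be added.

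The version of their paper available to us contains no proofs, so we compare with the shortest argument we know from the literature. For each pair of sets, that argument averages over permutations to obtain independent terms, symmetrizes with a ghost sample, applies the contraction lemma, bounds a linear Rademacher average, and uses concentration (cf. Clémençon, Lugosi, and Vayatis 2008; Bartlett and Mendelson 2002). It then combines the $m(m-1)/2$ estimates. Our contributions are as follows:

- We remove the pair-by-pair analysis. A single random matching handles the whole objective, so neither a two-set risk bound nor a union bound is needed.
- We remove the symmetrization step. Splitting a function into two halves lets the usual contraction argument act directly on the centered losses, without a ghost sample.
- The shorter proof gives a stronger bound. The $\ln m$ in (1) disappears, and for equal sizes and weights we gain a further factor $\sqrt{m/2}$.

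Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4 explains why the corrections are needed. Section 5 discusses related works, and Section 6 concludes.

## 2 Preliminary

Let $p_P$ and $p_N$ be the positive and negative distributions. We observe $m\ge2$ independent datasets, where $\mathrm U_i$ consists of $n_i$ independent draws from

$$
p_i=\pi_ip_P+(1-\pi_i)p_N,\qquad \pi_1\ge\dots\ge\pi_m,\quad \pi_1>\pi_m .
$$

Fix weights $z_{ij}=z_{ji}>0$ for $i\ne j$, so that $s>0$. For a scoring function $f$, write $f(x,x')=f(x)-f(x')$. Given a bounded measurable loss $\ell$, define

$$
R^\ell_{PN}(f)=\mathbb E_{x\sim p_P,\,x'\sim p_N}\,\ell(f(x,x')),\qquad
R^\ell_{ij}(f)=\mathbb E_{x\sim p_i,\,x'\sim p_j}\,\ell(f(x,x')).
$$

The U$^m$ AUC risk and its unbiased estimate are

$$
R^\ell_{U^m}(f)=\sum_{i<j}z_{ij}R^\ell_{ij}(f),\qquad
\hat R^\ell_{U^m}(f)=\sum_{i<j}\frac{z_{ij}}{n_in_j}\sum_{x\in \mathrm U_i}\sum_{x'\in \mathrm U_j}\ell(f(x,x')).
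$$

A loss is *symmetric* if $\ell(t)+\ell(-t)$ is constant. Examples are the ramp loss $\min\{2,\max\{0,1-t\}\}$, the sigmoid loss $2/(1+e^t)$, and the zero-one loss

$$
\ell_{01}(t)=\mathbb I[t<0]+\tfrac12\mathbb I[t=0].
$$

We write $R^{01}$ for risks under $\ell_{01}$, so that $\mathrm{AUC}=1-R^{01}_{PN}$. Ties count one half, as usual. Under the printed convention $\mathbb I[t<0]$, a constant score would be perfect.

Let $K$ be a kernel with feature map $\phi$ into a Hilbert space $\mathcal H$, and suppose that the instances satisfy $\|\phi(x)\|\le C_x$. The model class is

$$
\mathcal F=\{f_w=\langle w,\phi(\cdot)\rangle : w\in W\},
$$

where $W$ is any nonempty subset of $\{w\in\mathcal H:\|w\|\le C_w\}$. This includes the class $\mathcal F_K$ of Xie, Liu, and Li. As usual, minimizers and suprema are taken to be measurable.

We use the following standard inequality once.

**McDiarmid's inequality** (McDiarmid 1989). *Let $G$ be a function of finitely many independent random variables. If changing the $a$-th variable changes $G$ by at most $b_a$, then for $u>0$,*

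$$
\Pr(G>\mathbb EG+u)\le\exp\Big(-2u^2\Big/\sum\nolimits_ab_a^2\Big).
$$

## 3 U$^m$ AUC Risk Bounds: The Proof

### 3.1 Consistency on U$^m$ Data

We begin with the population risks. The two-set identity below is known (Menon et al. 2015; Charoenphakdee, Lee, and Sugiyama 2019), and we prove it for completeness.

**Theorem 1 (U$^2$ and U$^m$ AUC consistency).** *If $\ell$ is symmetric, then*

$$
R^\ell_{ij}=(\pi_i-\pi_j)R^\ell_{PN}+\mathrm{const},\qquad
R^\ell_{U^m}=s\,R^\ell_{PN}+\mathrm{const},
$$

*with constants independent of $f$. In particular, $R^\ell_{U^m}$ and $R^\ell_{PN}$ have the same minimizers over any class.*

*Proof.* Since $\ell-\ell(0)$ is odd, the bilinear form

$$
B(p,q)=\iint\big[\ell(f(x,x'))-\ell(0)\big]\,p(dx)\,q(dx')
$$

is antisymmetric. Hence

$$
B(p_i,p_j)=\big[\pi_i(1-\pi_j)-(1-\pi_i)\pi_j\big]B(p_P,p_N)=(\pi_i-\pi_j)B(p_P,p_N).
$$

Multiply by $z_{ij}$ and sum over $i<j$. ∎

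Taking $\ell=\ell_{01}$ gives the two consistency theorems of Xie, Liu, and Li.

### 3.2 From Pairwise Losses to a Linear Sum

View the training objective as a weighted graph with one vertex $a$ for each sample position, and let $x_a$ be the instance at that position. For $i<j$, join each position $a$ of $\mathrm U_i$ to each position $b$ of $\mathrm U_j$ by an edge $e=(a,b)$ of weight $c_e=z_{ij}/(n_in_j)$. The graph and its weights do not depend on the data. Put

$$
Z_e=\phi(x_a)-\phi(x_b),\qquad D_e(w)=\mathbb E\,\ell(\langle w,Z_e\rangle)-\ell(\langle w,Z_e\rangle).
$$

The deviation we need to control is

$$
\Delta(w):=R^\ell_{U^m}(f_w)-\hat R^\ell_{U^m}(f_w)=\sum_ec_eD_e(w).
$$

Our bound depends on the weighted degrees $d_a=\sum_{e\ni a}c_e$ through

$$
\sigma^2:=\sum_ad_a^2=\sum_{i=1}^m\frac1{n_i}\Big(\sum_{j\ne i}z_{ij}\Big)^2 .
$$

#### Reduction to Independent Pairs

A *matching* is a set of edges no two of which share a vertex. The vectors $Z_e$ along a matching are independent. The next lemma expresses $\Delta$ as an average of sums over matchings.

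**Lemma 2 (Random matching).** *There are numbers $t_e>0$ and a random matching $M$, independent of the data, such that*

$$
t_e\Pr(e\in M)=c_e\quad\text{for every }e,\qquad \mathbb E\sum_{e\in M}t_e^2\le\sigma^2 .
$$

*Proof.* Give each edge $e$ an independent exponential clock of rate $c_e$. Put $e$ in $M$ if its clock rings first among all edges that meet $e$, including $e$ itself. Then $M$ is a matching, and $\Pr(e\in M)=c_e/t_e$, where $t_e$ is the total weight of those edges. Since $t_e\le d_a+d_b$ for $e=(a,b)$,

$$
\mathbb E\sum_{e\in M}t_e^2=\sum_ec_et_e\le\sum_{e=(a,b)}c_e(d_a+d_b)=\sum_ad_a^2 .\qquad\blacksquare
$$

#### Linearization of the Loss

**Lemma 3 (Linearization).** *If $\ell$ is $L$-Lipschitz, then for every fixed matching $M$,*

$$
\mathbb E\sup_{w\in W}\sum_{e\in M}t_eD_e(w)\le4LC_wC_x\Big(\sum_{e\in M}t_e^2\Big)^{1/2}.
$$

*Proof.* Let $Y_e=Lt_eZ_e$, and let $\varepsilon_e$ be uniform signs, independent of each other and of the data. Fix $e$ and put $g(w)=t_e\ell(\langle w,Z_e\rangle)$. For any bounded deterministic function $A$ on $W$, split $A$ into halves:

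$$
A+t_eD_e=\mathbb E\big[\tfrac12A+g\big]+\big[\tfrac12A-g\big].
$$

Taking suprema separately and using $\sup\mathbb E\le\mathbb E\sup$, we obtain

$$
\begin{aligned}
\mathbb E\sup_w\big[A(w)+t_eD_e(w)\big]
&\le\mathbb E\sup_{w,v}\Big[\tfrac{A(w)+A(v)}2+g(w)-g(v)\Big]\\
&\le\mathbb E\sup_{w,v}\Big[\tfrac{A(w)+A(v)}2+\langle w-v,Y_e\rangle\Big]\\
&=\mathbb E\sup_w\big[A(w)+2\varepsilon_e\langle w,Y_e\rangle\big].
\end{aligned}\tag{2}
$$

The second line uses $g(w)-g(v)\le|\langle w-v,Y_e\rangle|$. The absolute value can be dropped because $w$ and $v$ can be exchanged. The third line averages over the two values of $\varepsilon_e$.

Apply (2) to each $e\in M$ in turn. At each step, condition on the vectors and signs of the other edges of $M$, and let $A$ be the sum of their current terms. Once every term has been replaced, the upper bound is

$$
2\,\mathbb E\sup_w\Big\langle w,\sum_{e\in M}\varepsilon_eY_e\Big\rangle
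\le2C_w\Big(\mathbb E\Big\|\sum_{e\in M}\varepsilon_eY_e\Big\|^2\Big)^{1/2}
=2C_w\Big(\sum_{e\in M}\mathbb E\|Y_e\|^2\Big)^{1/2}.
$$

Finally, $\|Y_e\|\le2LC_xt_e$. ∎

### 3.3 Excess Risk Analysis

We can now prove the main result.

**Theorem 4 (Excess risk for U$^m$ AUC).** *Let $\ell:\mathbb R\to[0,C_\ell]$ be $L$-Lipschitz, and let $\hat f$ minimize $\hat R^\ell_{U^m}$ over $\mathcal F$. For $\delta\in(0,1)$, put*

$$
H(\delta)=4LC_wC_x+C_\ell\sqrt{2\ln(1/\delta)} .
$$

*With probability at least $1-\delta$, the following statements hold.*

*(a) The U$^m$ risk satisfies*

$$
R^\ell_{U^m}(\hat f)-\inf_{\mathcal F}R^\ell_{U^m}\le H(\delta)\,\sigma .
$$

*(b) If $\ell$ is symmetric, then*

$$
R^\ell_{PN}(\hat f)-\inf_{\mathcal F}R^\ell_{PN}\le\frac{H(\delta)\,\sigma}{s}.
$$

*(c) If $\ell\ge\ell_{01}$, symmetric or not, then*

$$
R^{01}_{PN}(\hat f)-\inf_{\mathcal F}R^{01}_{PN}\le\frac{H(\delta)\,\sigma+\Gamma}{s},
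\qquad \Gamma=\inf_{\mathcal F}R^\ell_{U^m}-\inf_{\mathcal F}R^{01}_{U^m}.
$$

*Proof.* By Lemma 2, $\Delta=\mathbb E_M\sum_{e\in M}t_eD_e$. Lemma 3 and Jensen's inequality give

$$
\mathbb E\sup_w\Delta(w)\le\mathbb E_M\,\mathbb E\sup_w\sum_{e\in M}t_eD_e(w)
\le4LC_wC_x\,\mathbb E_M\Big(\sum_{e\in M}t_e^2\Big)^{1/2}\le4LC_wC_x\,\sigma .
$$

Fix $v\in W$ and let $G=\sup_w\Delta(w)-\Delta(v)$. Since $\hat f$ minimizes the empirical risk,

$$
R^\ell_{U^m}(\hat f)-R^\ell_{U^m}(f_v)\le G .
$$

As $\mathbb E\Delta(v)=0$, we have $\mathbb EG\le4LC_wC_x\sigma$. Changing $x_a$ changes each $\Delta(w)$ by at most $C_\ell d_a$, and hence changes $G$ by at most $2C_\ell d_a$. By McDiarmid's inequality, $G\le H(\delta)\sigma$ with probability at least $1-\delta$. Letting $R^\ell_{U^m}(f_v)$ decrease to its infimum along a sequence proves (a), by continuity of probability.

Part (b) follows from (a) and Theorem 1. For (c), part (a) gives

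$$
R^{01}_{U^m}(\hat f)\le R^\ell_{U^m}(\hat f)\le\inf_{\mathcal F}R^{01}_{U^m}+\Gamma+H(\delta)\sigma,
$$

and we apply Theorem 1 to $\ell_{01}$. ∎

Part (c) covers every loss allowed by Xie, Liu, and Li, since a continuous loss that dominates $\mathbb I[t<0]$ also dominates $\ell_{01}$.

To compare with (1), let $u_1,\dots,u_m$ be the standard basis of $\mathbb R^m$. The triangle inequality gives

$$
\sigma=\Big\|\sum_{i<j}z_{ij}\Big(\frac{u_i}{\sqrt{n_i}}+\frac{u_j}{\sqrt{n_j}}\Big)\Big\|
\le\sum_{i<j}z_{ij}\sqrt{\frac{n_i+n_j}{n_in_j}} . \tag{3}
$$

Thus $H(\delta)\sigma/s$ has at least the claimed rate for all weights and sample sizes. Moreover,

$$
H(\delta)\le h\Big(\frac{2\delta}{m(m-1)}\Big)\qquad\text{whenever } L\le2\sqrt2\,C_\ell\ \text{ and }\ C_\ell\le5 .
$$

In this range, which includes the ramp and sigmoid losses, part (b) implies (1) with its printed constants.

For $m=2$, inequality (3) is an equality, and we obtain the corrected two-set bound (Theorem 3 of Xie, Liu, and Li). For $n_i=n$ and $z_{ij}=1$, we have $\sigma=(m-1)\sqrt{m/n}$, which is smaller than the right side of (3) by the factor $\sqrt{m/2}$.

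## 4 Counterexamples

This section accounts for the differences between Theorem 4 and the printed statement. It is not used in the proof. We take instances in $[-1,1]$ and models $f_w(x)=wx$ with $|w|\le C_w$, where $C_w=1$ unless stated otherwise. Throughout, $m=2$, $z_{12}=1$, $n_1=n_2=n$, and $p_N$ is the point mass at $0$. Every loss below is bounded, Lipschitz, and at least $\ell_{01}$.

**The zero-one bound needs an additional term.** Use the ramp loss and $(\pi_1,\pi_2)=(1,0)$. Let $p_P$ put mass $1/3$ at $1$ and mass $2/3$ at $-1/4$. The empirical risk is $1-w\bar x$, where the mean $\bar x$ of $\mathrm U_1$ converges to $1/6$. With probability tending to one, the unique minimizer is therefore $f_1$. However,

$$
R^{01}_{PN}(f_1)=\tfrac23,\qquad R^{01}_{PN}(f_{-1})=\tfrac13
$$

under either convention for ties. The excess risk is then at least $1/3$, whereas (1) tends to zero.

**The surrogate bound needs symmetry.** Use $\ell(t)=\min\{(1-t)^2,4\}$ and $(\pi_1,\pi_2)=(3/4,1/4)$, and let $p_P$ be the point mass at $1$. The empirical risk is a quadratic in $w$ whose coefficients converge to those of

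$$
\tfrac9{16}(1-w)^2+\tfrac1{16}(1+w)^2+\tfrac38 .
$$

Its minimizer converges to $4/5$. Since $R^\ell_{PN}(f_w)=(1-w)^2$, the excess surrogate risk converges to $1/25$. Hence symmetry cannot be omitted from part (b).

**The constant must change for general losses.** Return to the first example with $n=1$. For $\lambda\ge1$, take $C_w=1/\lambda$ and replace the ramp loss $\ell(t)$ by the symmetric loss $\lambda\ell(\lambda t)$, so that $C_\ell=2\lambda$. With probability $2/3$, the positive instance is $-1/4$, the minimizer is $w=-1/\lambda$, and its excess surrogate risk is $\lambda/3$. At $\delta=1/2$, the bound (1) equals $32+10\sqrt{\ln4}<44$ for every $\lambda$. It therefore fails for $\lambda\ge132$.

## 5 Related Works

**Weakly Supervised AUC Optimization.** Menon et al. (2015) related clean and corrupted AUC by an affine map, and Charoenphakdee, Lee, and Sugiyama (2019) extended the relation to symmetric losses. Xie et al. (2023) used it to unify several forms of weak supervision. The closest predecessor of part (b) is Theorem 5 of Charoenphakdee et al. (2019). It treats two sets and a symmetric loss through the bipartite Rademacher complexity of Usunier, Amini, and Gallinari (2005), and its confidence term agrees with ours for $m=2$.

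**Dependent Pairs.** Writing a U-statistic as an average of independent sums is due to Hoeffding (1963), and Clémençon, Lugosi, and Vayatis (2008) applied it to ranking. Janson (2004) generalized the idea through fractional covers, while Ke (2026) uses edge colorings for arbitrary sampling graphs. Lemma 2 belongs to this line of work. Its selection rule is also known: it is the weighted Caro–Wei rule for independent sets, applied to the line graph (Sakai, Togasaki, and Yamazaki 2003; Boppana, Halldórsson, and Rawitz 2018). What we add is the observation that this rule represents the entire U$^m$ objective with second moment at most $\sigma^2$.

**Uniform Deviation Bounds.** The last two lines of (2) are the familiar two-suprema step from the proof of the contraction lemma (Ledoux and Talagrand 1991; Meir and Zhang 2003). The concluding norm estimate is standard (Bartlett and Mendelson 2002). The split into halves is what lets us use that step without first symmetrizing. Maurer and Pontil (2019) also combine symmetrization and comparison one coordinate at a time. Their theorem covers more general statistics and, for equal sizes and weights, also yields our order in $m$ and $n$. Its proof uses a ghost sample, second-order differences, and Slepian's lemma, none of which is needed here.

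## 6 Conclusion

We proved consistency and a corrected excess risk bound for AUC optimization from multiple unlabeled datasets. An antisymmetric form relates the unlabeled risk to the supervised one, a random matching supplies independence, and inequality (2) removes the loss. The resulting rate $\sigma/s$ is never worse than the one originally claimed.
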